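\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\multifC}{\mathbb C}
\newcommand{\multifQ}{\mathbb Q}
\newcommand{\setD}{\mathcal D}
\newcommand{\ip}[2]{\langle #1\,|\,#2\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator*{\hull}{hull}

\begin{document}

\title{On $R$-regular extended descriptions of polyhedral moving sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that every Lipschitz-like polyhedral moving set in $\R^d$ is locally the projection of a finite linear system which has a uniform error bound and H\"older continuous coefficients with exponent $1/2$. If the set has interior points, the system satisfies the Mangasarian--Fromovitz constraint qualification. The exponent $1/2$ is optimal already in the plane.
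\end{abstract}

\maketitle

\section{Introduction}

Let $(\setD,\varrho)$ be a metric space. We consider a polyhedral moving set $\multifC:\setD\rightrightarrows\R^d$ with values
\begin{equation}\label{eq:C}
C(p)=\left\{x\in\R^d\ \bigg|\
\begin{array}{ll}
\ip{x}{g_i(p)}=f_i(p), & i\in I_1,\\
\ip{x}{g_i(p)}\le f_i(p), & i\in I_2
\end{array}\right\}.
\end{equation}
There are $n$ constraints, and the data $g_i:\setD\to\R^d$, $f_i:\setD\to\R$ are continuous. We fix $(\bar p,\bar x)\in\gph\multifC$ and write $U$, $V$ for neighbourhoods of $\bar p$, $\bar x$.

\begin{definition}\label{def:R}
$\multifC$ is \emph{$R$-regular} at $(\bar p,\bar x)$ if there are $\alpha>0$, $U$ and $V$ such that, for $p\in U$ and $x\in V$, the number $\dist(x,C(p))$ is at most $\alpha$ times the largest violation of a constraint of \eqref{eq:C} at $x$.
\end{definition}

\begin{definition}
Let $0<\gamma\le1$. $\multifC$ is \emph{$\gamma$-H\"older-like} at $(\bar p,\bar x)$ if there are $L>0$, $U$ and $V$ such that
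\[
\dist(x,C(q))\le L\,\varrho(p,q)^\gamma\qquad\text{for } p,q\in U,\ x\in C(p)\cap V.
\]
For $\gamma=1$ we say that $\multifC$ is \emph{Lipschitz-like}.
\end{definition}

Bednarczuk and Rutkowski \cite{BR} proved two implications for Lipschitz data. The relaxed constant rank constraint qualification (RCRCQ), together with $\bar x\in\liminf_{p\to\bar p}C(p)$, implies $R$-regularity. In turn, $R$-regularity implies that $\multifC$ is Lipschitz-like. The last property depends only on the sets $C(p)$, whereas RCRCQ and $R$-regularity depend on the constraints chosen to describe them. For a prescribed description the second implication cannot be reversed \cite[Example 1]{MS}.

We ask whether it can be reversed by changing the description. In other words, is every Lipschitz-like polyhedral moving set $R$-regular once it is written properly? New constraints in the variable $x$ alone do not suffice (Example \ref{ex:aux}), so we admit auxiliary variables. Let $\Delta_N=\{z\in\R^N_+\mid\sum_jz_j=1\}$.

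\begin{definition}\label{def:ext}
An \emph{extended description} of $\multifC$ at $(\bar p,\bar x)$ consists of $U$, $V$ and data $a_i:U\to\R^d$, $b_{ij}:U\to\R$, $i\le K$, $j\le N$, such that the functions
\[
G_i(p,x,z):=\ip{x}{a_i(p)}-\sum_{j=1}^Nz_jb_{ij}(p)
\]
satisfy, for all $p\in U$,
\[
C(p)\cap V=\{x\in V\mid \exists\,z\in\Delta_N:\ G_i(p,x,z)\le0,\ i\le K\}.
\]
It is \emph{$R$-regular} if there is $\alpha>0$ such that
\begin{equation}\label{eq:eb}
\dist(x,C(p))\le\alpha\max\{0,\ G_i(p,x,z),\ i\le K\}
\end{equation}
for all $p\in U$, $x\in V$ and $z\in\Delta_N$.
\end{definition}

For $N=1$ we recover Definition \ref{def:R}. The answer to our question, given in Theorem \ref{thm:main}, is that the implication can be reversed at the price of exactly a square root. Every Lipschitz-like $\multifC$ has an $R$-regular extended description with $\frac12$-H\"older data, whose size depends only on $n$ and $d$. There is a Lipschitz-like $\multifC$ in the plane for which no larger exponent is possible, however many variables and constraints are used. For continuous data we obtain an equivalence: an $R$-regular extended description exists if and only if $\multifC$ is inner semicontinuous around $(\bar p,\bar x)$.

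\section{Preliminaries}

The symbol $\|\cdot\|$ denotes the Euclidean norm. We put $\Omega=[-1,1]^d$ and $\|\varphi\|_\Omega=\max_\Omega|\varphi|$. Distances with respect to $\|\cdot\|_\infty$ are denoted by $\dist_\infty$, and $d_H$ is the corresponding Hausdorff distance.

Let $I(\bar p,\bar x)$ be the set of constraints of \eqref{eq:C} active at $(\bar p,\bar x)$. RCRCQ holds at this point if the rank of $\{g_i(p),\,i\in S\}$ is constant near $\bar p$ whenever $I_1\subset S\subset I(\bar p,\bar x)$. The Mangasarian--Fromovitz constraint qualification (MFCQ) holds if the vectors $g_i(\bar p)$, $i\in I_1$, are linearly independent and some $h$ orthogonal to them satisfies $\ip{h}{g_i(\bar p)}<0$ for all active $i\in I_2$. We use three classical facts.
\begin{itemize}
\item MFCQ implies $R$-regularity; see \cite{Rob} and \cite[Theorem 2.87]{BS}.
\item For a fixed consistent finite linear system, the distance from a point to the solution set is at most a constant times the largest violation \cite{Hof}.
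\item A real $\frac12$-H\"older function on a subset of a metric space extends to the whole space with the same constant \cite{McS}.
\end{itemize}

Definition \ref{def:ext} covers the usual way of adding variables. Call $\multifQ:U\rightrightarrows\R^d\times\R^e$ a \emph{lift} of $\multifC$ at $(\bar p,\bar x)$ if it has the form \eqref{eq:C} with continuous data, its values $Q(p)$ are uniformly bounded, and
\[
C(p)\cap V\subset\pi(Q(p))\subset C(p)\quad\text{for }p\in U,\qquad\text{where }\pi(x,u)=x.
\]
Suppose that a lift is $R$-regular at $(\bar p,y)$ for every $y\in Q(\bar p)$. Take $V$ bounded, and take a cube $Z$ containing the $u$-components of all the sets $Q(p)$. For $p$ near $\bar p$ the error bound for $\multifQ$ then holds on all of $V\times Z$. Indeed, it holds near $Q(\bar p)$ by compactness, and elsewhere the largest violation is bounded away from zero. Split each equation into two inequalities and write $u$ as a convex combination of the vertices of $Z$. This gives an $R$-regular extended description whose data are linear in the data of $\multifQ$.

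The diagram shows the known implications for Lipschitz data and, in the last row, the one proved below.
\[
\begin{array}{c}
\text{MFCQ}\qquad\text{or}\qquad\text{RCRCQ and }\bar x\in\liminf_{p\to\bar p}C(p)\\[2pt]
\Downarrow\ \text{\cite{Rob,MS,BR}}\\[2pt]
\multifC\text{ is $R$-regular}\\[2pt]
\Downarrow\ \text{\cite{BR}}\\[2pt]
\multifC\text{ is Lipschitz-like}\\[2pt]
\Downarrow\ \text{Theorem \ref{thm:main}}\\[2pt]
\multifC\text{ has an $R$-regular extended description with $\tfrac12$-H\"older data}
\end{array}
\]

Later work has widened the first implication, always for a given system; see \cite{BMR} for nonlinear constraints, \cite{MM} for the relaxed constant positive linear dependence condition, and also \cite{GM}. Continuity criteria for polyhedral-valued multifunctions are surveyed in \cite{Wets}. Changes of description appear in \cite{BR2}, in the study of projections onto $C(p)$. They also appear in \cite{Lu}, where a nonparametric constant rank system is rewritten so as to satisfy MFCQ. Extended formulations \cite{Yan}, including nondegenerate ones \cite{KW}, have been studied mainly for their size. Lipschitz convex-valued maps have Lipschitz parametrizations \cite[Chapter 9]{AF}, but these are nonlinear in the auxiliary variable.

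The nearest analogue of our problem that we know is inverse stability of neural networks. It fails in the uniform norm \cite{PRV}, and it holds with exponent $1/2$ in a Sobolev norm for a restricted class of shallow networks \cite{BEG}. We know of no earlier result which produces a regular linear system from the continuity of the sets alone.

We shall work with convex functions in place of sets. Let $\mathcal L$ be the set of affine functions $\ell$ on $\R^d$ with $\|\nabla\ell\|_1\le1$ and $|\ell(0)|\le1$. Let $X_m$ be the set of functions on $\Omega$ which are maxima of at most $m$ elements of $\mathcal L$, called \emph{pieces}. We give $X_m$ the metric $\|\cdot\|_\Omega$; its diameter is at most $4$.

\begin{definition}
A family $(F_t)_{t\in T}$ of functions on $\R^d$, indexed by a metric space $T$, is \emph{admissible} if
\begin{equation}\label{eq:adm}
F_t(x)=\min_{z\in Z}\ \max_{i\le K}\ A_i^t(x,z),
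\end{equation}
where the polytope $Z$ and the integer $K$ do not depend on $t$, and the $A_i^t$ are affine functions with coefficients bounded and $\frac12$-H\"older in $t$. A set $T\subset X_m$ is \emph{representable} if there is an admissible family $(F_\varphi)_{\varphi\in T}$ with $F_\varphi=\varphi$ on $\Omega$.
\end{definition}

For continuous convex functions $F_1,\dots,F_J$ on $\Omega$ and $x\in\R^d$, put
\begin{equation}\label{eq:hull}
\Big(\hull_{j\le J}F_j\Big)(x)=\min\Big\{\sum_j\mu_jF_j(x_j)+\Big\|x-\sum_j\mu_jx_j\Big\|_\infty\ \Big|\ \mu\in\Delta_J,\ x_j\in\Omega\Big\}.
\end{equation}
If $\ell$ is affine and $\|\nabla\ell\|_1\le1$, then
\begin{equation}\label{eq:minor}
\ell\le F_j\text{ on }\Omega\text{ for all }j\quad\Longrightarrow\quad\ell\le\hull_{j\le J}F_j\text{ on }\R^d.
\end{equation}
For $\chi\in X_m$ we write $\hat\chi$ for the hull of the single function $\chi$. It is convex on $\R^d$ and $1$-Lipschitz for $\|\cdot\|_\infty$. By \eqref{eq:minor} it equals $\chi$ on $\Omega$.

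\section{Main result}

We first explain why auxiliary variables are needed.

\begin{example}\label{ex:aux}
Let $\setD=\{p\in\R^2\mid p_1/2\le p_2\le2p_1\}$, $\bar p=\bar x=0$ and
\[
C(p)=\{x\in\R^2_+\mid\ip{x}{p}\ge\|p\|^2\}.
\]
The set $C(p)$ is the sum of $\R^2_+$ and the segment with ends $(\|p\|^2/p_1,0)$ and $(0,\|p\|^2/p_2)$. These ends, extended by $0$ at $p=0$, are Lipschitz on $\setD$. Hence $\multifC$ is Lipschitz-like.

Suppose that it has an $R$-regular description with $N=1$ and continuous data. For small $p\ne0$ the point $x=p$ lies inside the segment, so each constraint active there has $a_i(p)\in-\R_+p$. Apply \eqref{eq:eb} at $(1-t)p$ and let $t\downarrow0$. This shows that one of these constraints has $\|a_i(p)\|\ge1/\alpha$. Letting $p\to0$ along rays, we find a nonzero vector $a_i(0)$ on every ray of $-\setD$. This is impossible, as there are finitely many $i$.
\end{example}

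The core of the paper is the fact that $X_m$ is representable. The difficulty is that a piece of small height $\tau$ can change completely while the function changes only by $\tau$. We will delete such a piece, and then recover the function from shifts and tilts of size $\sqrt\tau$ of what remains.

Let $m\ge2$ and $\varphi_0=\max_{i\le m}\ell_i\in X_m\setminus X_{m-1}$. Put
\[
\tau=\tau(\varphi_0)=\min_i\ \max_{x\in\Omega}\ \min_{j\ne i}\,(\ell_i-\ell_j)(x),\qquad\psi_i=\max\{\tau,\ \varphi_0-\ell_i\}.
\]
Deleting a piece for which the outer minimum is attained gives $\chi\in X_{m-1}$. Since $\chi\neq\varphi_0$, we have
\begin{equation}\label{eq:chi}
0<\tau\le4,\qquad\chi\le\varphi_0\le\chi+\tau\quad\text{on }\Omega.
\end{equation}
Define a ball in $X_m$, and norms on the space of affine functions, by
\[
B(\varphi_0)=\{\varphi\in X_m\mid\|\varphi-\varphi_0\|_\Omega\le\tau/32\},\qquad\|\lambda\|_{(i)}=\max_\Omega\frac{\tau|\lambda|}{\psi_i}.
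\]

\begin{proposition}\label{prop:pieces}
We have $\tau/8\le\dist(\varphi_0,X_{m-1})\le\tau$. Every $\varphi\in B(\varphi_0)$ can be written as $\max_{i\le m}\ell_i^\varphi$, with $\ell_i^\varphi\in\mathcal L$ and $\ell_i^{\varphi_0}=\ell_i$, in such a way that
\begin{equation}\label{eq:bilip}
\|\varphi-\varphi'\|_\Omega\le\max_i\|\ell_i^\varphi-\ell_i^{\varphi'}\|_{(i)}\le8\|\varphi-\varphi'\|_\Omega\qquad\text{for }\varphi,\varphi'\in B(\varphi_0).
\end{equation}
In particular, $|\ell_i^\varphi-\ell_i|\le\psi_i/4$ on $\Omega$.
\end{proposition}

\begin{proof}
Choose $x_i\in\Omega$ with $(\ell_i-\ell_j)(x_i)\ge\tau$ for all $j\ne i$, and put
\[
E_i=\{y\in\Omega\mid(\ell_i-\ell_j)(y)\ge\tau/2\text{ for all }j\ne i\}.
\]
Let $\varphi\in X_m$ and $\delta:=\|\varphi-\varphi_0\|_\Omega<\tau/8$. Suppose that one piece of $\varphi$ equals $\varphi$ both at $y\in E_i$ and at $y'\in E_j$, where $i\ne j$. At the midpoint $y''$ we then have
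\[
\varphi_0(y'')\ge\tfrac12\big(\varphi_0(y)+\varphi_0(y')\big)-2\delta.
\]
On the other hand, every index $k$ differs from $i$ or from $j$, so
\[
\ell_k(y'')\le\tfrac12\big(\varphi_0(y)+\varphi_0(y')\big)-\tau/4.
\]
This contradicts $\delta<\tau/8$. Therefore $\varphi$ has exactly $m$ pieces, and they can be numbered so that $\varphi=\ell_i^\varphi$ on $E_i$. Together with \eqref{eq:chi}, this proves the first assertion.

Let $\varphi,\varphi'\in B(\varphi_0)$ and $\lambda=\ell_i^\varphi-\ell_i^{\varphi'}$. Given $x\in\Omega$, put $s=\tau/(4\psi_i(x))\le1/4$ and $y=(1-s)x_i+sx$. For $j\ne i$,
\[
(\ell_i-\ell_j)(y)\ge(1-s)\tau-s\psi_i(x)\ge\tau/2.
\]
So $x_i,y\in E_i$, and $|\lambda|\le\|\varphi-\varphi'\|_\Omega$ at both points. Since $s\lambda(x)=\lambda(y)-(1-s)\lambda(x_i)$, we get $|\lambda(x)|\le2\|\varphi-\varphi'\|_\Omega/s$. This is the right inequality in \eqref{eq:bilip}. Taking $\varphi'=\varphi_0$ gives the last assertion.

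Finally, let $x\in\Omega$ and choose $i$ with $\varphi(x)=\ell_i^\varphi(x)$. Then $(\varphi_0-\ell_i)(x)\le\tau/32+\psi_i(x)/4$, which forces $\psi_i(x)=\tau$. Hence
\[
\varphi(x)-\varphi'(x)\le(\ell_i^\varphi-\ell_i^{\varphi'})(x)\le\|\ell_i^\varphi-\ell_i^{\varphi'}\|_{(i)}.
\]
By symmetry, the left inequality in \eqref{eq:bilip} follows.
\end{proof}

The next proposition expresses the whole ball $B(\varphi_0)$ through the single function $\chi$.

\begin{proposition}\label{prop:local}
There are constants $J$ and $c$, depending only on $m$ and $d$, with the following property. For each $\varphi_0\in X_m\setminus X_{m-1}$ there are vectors $\xi_{ijk}\in\R^d$ and $8$-Lipschitz functions $\kappa_{ijk}:B(\varphi_0)\to\R$, $i\le m$, $j,k\le J$, such that
\begin{equation}\label{eq:small}
\|\xi_{ijk}\|\le c\sqrt\tau,\qquad|\kappa_{ijk}|\le c\sqrt\tau,
\end{equation}
and every $\varphi\in B(\varphi_0)$ is given on $\Omega$ by
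\begin{equation}\label{eq:local}
\varphi=\max_{i\le m}\ \hull_{j\le J}\ \max_{k\le J}\ \big\{\hat\chi(\cdot+\xi_{ijk})+\ip{\cdot}{\xi_{ijk}}+\kappa_{ijk}(\varphi)\big\}.
\end{equation}
\end{proposition}

\begin{proof}
Fix $i$. It suffices to construct the $i$-th term $H^\varphi$ of the outer maximum so that $\ell_i^\varphi\le H^\varphi\le\varphi$ on $\Omega$.

\emph{Step 1: points and affine functions independent of $\varphi$.} The cube $\Omega$ is covered by the polytopes
\begin{align*}
R_i&=\{x\in\Omega\mid\varphi_0(x)\le\ell_i(x)+\tau\},\\
R_j&=\{x\in\Omega\mid\ell_j(x)=\varphi_0(x)\ge\ell_i(x)+\tau\},\qquad j\ne i.
\end{align*}
Each of them is given by at most $m+2d$ inequalities. Let $W$ be the set of all their vertices, and put
\[
\mathcal A=\{\ell\in\mathcal L\mid|\ell-\ell_i|\le\psi_i/4\text{ on }\Omega\}.
\]
Since $\psi_i$ is affine on each of the polytopes, it is enough to impose the last inequality on $W$. Thus $\mathcal A$ is a polytope; let $\mathcal A_0$ be its set of vertices. The cardinalities of $W$ and $\mathcal A_0$ are bounded by some $J=J(m,d)$. By Proposition \ref{prop:pieces}, $\ell_i^\varphi\in\mathcal A$ for all $\varphi\in B(\varphi_0)$.

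For $w\in W$ and $\ell\in\mathcal A$ define
\[
t(w,\ell)=\begin{cases}\ell(w),&w\in R_i,\\ \varphi_0(w)-\tau/2,&w\notin R_i.\end{cases}
\]
This is an affine function of $\ell$. If $w\in R_j$ for some $j\ne i$, then $\psi_i(w)=(\varphi_0-\ell_i)(w)\ge\tau$, so $\ell(w)\le\varphi_0(w)-\frac34\tau$. Consequently,
\begin{equation}\label{eq:t1}
t(w,\ell)\le\varphi_0(w)-\tau/2\qquad\text{for }w\in W\cap R_j,\ j\ne i.
\end{equation}
Using also that $\psi_i=\tau$ on $R_i$, we get for all $w\in W$
\begin{equation}\label{eq:t2}
\ell(w)\le t(w,\ell),\qquad|t(w,\ell)-\varphi_0(w)|\le\tfrac54\tau.
\end{equation}

\emph{Step 2: shifts and tilts.} Let $w\in W$ and $\ell\in\mathcal A_0$. On $\Omega$ we have
\[
\ell\le\ell_i+\psi_i/4\le\varphi_0+\tau/4\le\chi+\tfrac54\tau.
\]
By \eqref{eq:minor}, $\ell\le\hat\chi+\frac54\tau$ on $\R^d$. Also $\hat\chi(w)\le\varphi_0(w)\le t(w,\ell)+\frac54\tau$. Lemma \ref{lem:BR} with $\varepsilon=\frac54\tau$ gives $\xi=\xi(w,\ell)$ such that $\|\xi\|\le2\sqrt\tau$ and, for all $x$,
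\[
\Gamma_{w,\ell}(x):=\hat\chi(x+\xi)-\hat\chi(w+\xi)+\ip{x-w}{\xi}\ \ge\ \ell(x)-t(w,\ell).
\]
Put
\[
H_w^\varphi=t(w,\ell_i^\varphi)+\max_{\ell\in\mathcal A_0}\Gamma_{w,\ell},\qquad H^\varphi=\hull_{w\in W}H_w^\varphi.
\]

\emph{Step 3: the two bounds.} The expression $\ell(x)-t(w,\ell)$ is affine in $\ell$, and $\ell_i^\varphi$ is a convex combination of elements of $\mathcal A_0$. Hence $H_w^\varphi\ge\ell_i^\varphi$ for all $w$, and \eqref{eq:minor} gives $H^\varphi\ge\ell_i^\varphi$.

For the upper bound, note that $H_w^\varphi(w)=t(w,\ell_i^\varphi)$. Write $x\in\Omega$ as a convex combination of the vertices of a polytope from Step 1 which contains it, and use this combination in \eqref{eq:hull}. If the polytope is $R_i$, then $H^\varphi(x)\le\ell_i^\varphi(x)\le\varphi(x)$. If it is $R_j$ with $j\ne i$, then $\varphi_0$ is affine on it, and \eqref{eq:t1} gives $H^\varphi(x)\le\varphi_0(x)-\tau/2\le\varphi(x)$.

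\emph{Step 4: the constants.} Enumerate $W$ and $\mathcal A_0$ by $j,k\le J$, with repetitions if necessary. Then $H^\varphi$ has the form required in \eqref{eq:local}, with
\[
\kappa(\varphi)=t(w,\ell_i^\varphi)-\hat\chi(w+\xi)-\ip{w}{\xi}.
\]
By \eqref{eq:chi} and \eqref{eq:t2}, $|\kappa|\le\frac94\tau+(1+\sqrt d)\|\xi\|$. Since $\tau\le4$, this gives \eqref{eq:small}. If $w\notin R_i$, then $\kappa$ is constant. If $w\in R_i$, then $\psi_i(w)=\tau$, and $\kappa$ is $8$-Lipschitz by \eqref{eq:bilip}.
\end{proof}

We now join the local formulas. The coloured cover used below is a standard device in extension problems, going back to Whitney \cite{Whi}; compare \cite{LS}.

\begin{proposition}\label{prop:rep}
The set $X_m$ is representable for every $m\ge1$.
\end{proposition}

\begin{proof}
For $m=1$ the coefficients of an affine function are Lipschitz with respect to $\|\cdot\|_\Omega$, so the assertion holds. Let $m\ge2$ and assume that $X_{m-1}$ is representable. The function $r=\dist(\cdot,X_{m-1})$ is $1$-Lipschitz. On $Y=X_m\setminus X_{m-1}$ it satisfies $\tau/8\le r\le\tau$.

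Put $\beta=1/100$. Choose a maximal set $\mathcal N\subset Y$ whose distinct elements satisfy
\[
\|\varphi_0-\varphi_1\|_\Omega>\beta\min\{r(\varphi_0),r(\varphi_1)\}.
\]
By maximality, $Y$ is covered by the balls
\[
B'(\varphi_0)=\{\varphi\in X_m\mid\|\varphi-\varphi_0\|_\Omega\le\beta r(\varphi_0)\}\subset B(\varphi_0),\qquad\varphi_0\in\mathcal N.
\]
Call distinct $\varphi_0,\varphi_1\in\mathcal N$ \emph{neighbours} if $\|\varphi_0-\varphi_1\|_\Omega\le3\beta\max\{r(\varphi_0),r(\varphi_1)\}$. In that case the smaller of the two values of $r$ is at least $0.97$ times the larger. Since $3/97<1/32$, all neighbours of $\varphi_0$ lie in $B(\varphi_0)$. Their mutual distances exceed $0.97\beta r(\varphi_0)>\tau(\varphi_0)/1000$.

By \eqref{eq:bilip}, these neighbours correspond to a $\tau/1000$-separated subset of a ball of radius $\tau/4$ in a normed space of dimension $m(d+1)$. A comparison of volumes bounds their number by $501^{m(d+1)}$. We can therefore colour $\mathcal N$ with finitely many colours so that neighbours get different colours.

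Let $T$ be the union of the balls $B'(\varphi_0)$ with centres of one colour. Suppose that $\varphi\in B'(\varphi_0)$ and $\varphi'\in B'(\varphi_1)$ for two distinct such centres. Then
\begin{equation}\label{eq:sep}
\delta:=\|\varphi-\varphi'\|_\Omega\ge\beta\max\{r(\varphi_0),r(\varphi_1)\}\ge\tfrac1{800}\max\{\tau(\varphi_0),\tau(\varphi_1)\}.
\end{equation}
In particular, the balls are disjoint. Thus each $\varphi\in T$ determines a centre, and with it the function $\chi^\varphi\in X_{m-1}$ and the parameters $\xi_{ijk}^\varphi$, $\kappa_{ijk}^\varphi$ of \eqref{eq:local}.

Within one ball, $\chi^\varphi$ and $\xi_{ijk}^\varphi$ are constant and $\kappa_{ijk}^\varphi$ is $8$-Lipschitz. For two different balls, \eqref{eq:chi} and \eqref{eq:sep} give
\[
\|\chi^\varphi-\chi^{\varphi'}\|_\Omega\le\delta+2\tau(\varphi_0)+2\tau(\varphi_1)\le3201\,\delta.
\]
By \eqref{eq:small} and \eqref{eq:sep}, the corresponding parameters differ by at most $2c\sqrt{800\,\delta}$. Hence $\varphi\mapsto\chi^\varphi$ is Lipschitz on $T$, and the parameters are bounded and $\frac12$-H\"older on $T$.

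Compose the admissible family representing $X_{m-1}$ with the Lipschitz map $\varphi\mapsto\chi^\varphi$. The result is an admissible family, indexed by $T$, which equals $\chi^\varphi$ on $\Omega$. By Lemma \ref{lem:closure}(c), the family $(\hat\chi^\varphi)_{\varphi\in T}$ is admissible. By Lemma \ref{lem:closure} again, so is the right-hand side of \eqref{eq:local}. Thus $T$ is representable.

The set $X_m$ is the union of $X_{m-1}$ and finitely many such sets $T$, so Lemma \ref{lem:glue} completes the induction.
\end{proof}

We return to sets. Let $\mathcal P_k$ be the set of nonempty polytopes in $\Omega$ which can be defined by at most $k$ linear inequalities. For $P\in\mathcal P_k$ with support function $\sigma_P$, the signed distance is
\[
\sd_P(x)=\max_{\|a\|_1=1}\big\{\ip{x}{a}-\sigma_P(a)\big\}.
\]
It is negative in the interior of $P$, and $\max\{0,\sd_P\}=\dist_\infty(\cdot,P)$.

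\begin{proposition}\label{prop:universal}
For all $k$ and $d$ there are integers $K,N$ and maps $a_i:\mathcal P_k\to\R^d$, $b_{ij}:\mathcal P_k\to\R$, $\frac12$-H\"older with respect to $d_H$, such that
\[
\sd_P(x)=\min_{z\in\Delta_N}\ \max_{i\le K}\Big\{\ip{x}{a_i(P)}-\sum_jz_jb_{ij}(P)\Big\}\qquad\text{for }P\in\mathcal P_k,\ x\in\Omega.
\]
\end{proposition}

\begin{proof}
A polytope $P\in\mathcal P_k$ has at most $\binom kd$ vertices. Intersect the $2^d$ facets of the ball $\{\|a\|_1\le1\}$ with the normal cones of $P$ at its vertices. This covers the sphere by polytopes on each of which $\sigma_P$ is linear. The maximum defining $\sd_P(x)$ is attained at a vertex of one of them, and the number of these vertices is bounded by some $m=m(k,d)$. Since $|\sigma_P(a)|\le1$ on the sphere, $\sd_P\in X_m$.

Moreover, $\|\sd_P-\sd_{P'}\|_\Omega\le d_H(P,P')$. Proposition \ref{prop:rep} now gives a formula \eqref{eq:adm} for $\sd_P$. It remains to write the points of $Z$ as convex combinations of its vertices.
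\end{proof}

The square root came from Lemma \ref{lem:BR}. The next proposition shows that no other construction can avoid it.

\begin{proposition}\label{prop:sharp}
Let $\setD=[0,1]$, $\bar p=0$, $\bar x=0$ and
\[
C(p)=\{x\in\R^2\mid x_1\ge0,\ \ x_2\le p,\ \ px_2\le p^{3/2}x_1\}.
\]
Then $\multifC$ has Lipschitz data and is Lipschitz-like at $(\bar p,\bar x)$. For every $R$-regular extended description at this point,
\[
\liminf_{p\downarrow0}\frac{\varepsilon(p)}{\sqrt p}>0,\qquad\text{where }\ \varepsilon(p):=\max_{i,j}\big\{\|a_i(p)-a_i(0)\|+|b_{ij}(p)-b_{ij}(0)|\big\}.
\]
\end{proposition}

\begin{proof}
For all $p\in\setD$, the set $C(p)$ is given by $x_1\ge0$ and $x_2\le\min\{p,\sqrt p\,x_1\}$. The minimum equals $p$ for $p\le x_1^2$. For $p>x_1^2$ its derivative in $p$ lies in $[0,\frac12]$. So it is $1$-Lipschitz in $p$, and $\multifC$ is Lipschitz-like.

Suppose that $p_k=s_k^2$, $s_k\downarrow0$ and $\varepsilon_k:=\varepsilon(p_k)=o(s_k)$. We write $u=(x,z)$; note that $G_i(p,\cdot)$ is linear in $u$. The point $x^k=(s_k,s_k^2)$ lies in $C(p_k)$. So for large $k$ there is $u^k=(x^k,z^k)$ with $z^k\in\Delta_N$ and $G_i(p_k,u^k)\le0$ for all $i$. We may assume that $u^k\to\bar u=(0,\bar z)$.

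Let $q_1,\dots,q_{K+N}$ be the linear forms $G_1(0,\cdot),\dots,G_K(0,\cdot),-z_1,\dots,-z_N$. Then $q_\nu(u^k)\le O(\varepsilon_k)=o(s_k)$. After passing to a subsequence, there are an index set $S$ and $c>0$ such that
\[
q_\nu(u^k)=o(s_k)\quad\text{for }\nu\in S,\qquad q_\nu(u^k)\le-2cs_k\quad\text{for }\nu\notin S.
\]
The fixed polyhedron
\[
\Phi=\Big\{u\ \Big|\ \sum_jz_j=1,\ \ q_\nu(u)=0\text{ for }\nu\in S,\ \ q_\nu(u)\le0\text{ for }\nu\notin S\Big\}
\]
contains $\bar u$. By Hoffman's bound there are $v^k\in\Phi$ with $\|v^k-u^k\|=o(s_k)$.

Fix one of them, $v$, with a large index. Its $x$-part lies in $V$, hence in $C(0)$, and has a positive first coordinate. Put $h=\bar u-v$. The two $x$-coordinates of $h$ satisfy $h_1<0\le h_2$, its $z$-coordinates sum to zero, and $q_\nu(h)=0$ for $\nu\in S$.

Choose $t>0$ with $t|q_\nu(h)|\le c$ for all $\nu$, and put
\[
\tilde u^k=(\tilde x^k,\tilde z^k)=u^k+ts_kh.
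\]
Then $q_\nu(\tilde u^k)=q_\nu(u^k)$ for $\nu\in S$, and $q_\nu(\tilde u^k)\le-cs_k$ for $\nu\notin S$. In particular, $\tilde z^k\in\Delta_N$. If $i\le K$ and $i\notin S$, then $G_i(p_k,\tilde u^k)\le-cs_k+O(\varepsilon_k)<0$ for large $k$. If $i\le K$ and $i\in S$, then
\[
G_i(p_k,\tilde u^k)=G_i(p_k,u^k)+ts_k\big(G_i(p_k,h)-G_i(0,h)\big)\le O(s_k\varepsilon_k)=o(s_k^2).
\]
By \eqref{eq:eb}, $\dist(\tilde x^k,C(p_k))=o(s_k^2)$. However, $C(p_k)\subset\{x_2\le s_kx_1\}$, while
\[
\tilde x_2^k-s_k\tilde x_1^k=ts_kh_2-ts_k^2h_1\ge t|h_1|s_k^2.
\]
So the distance is at least $t|h_1|s_k^2/\sqrt2$, a contradiction.
\end{proof}

Unlike $R$-regularity, RCRCQ cannot always be restored, even with merely continuous data.

\begin{example}\label{ex:rank}
Let $\setD=\R^2$, $\bar p=\bar x=0$ and
\[
C(p)=\{x\in\R^2\mid x_2\le0,\ x_2\le p_1x_1+p_2\}.
\]
MFCQ holds, so $\multifC$ is Lipschitz-like. Let $\multifQ$ be any lift. Choose $s$ such that $(s,0)\in V$ is not the projection of a vertex of $Q(0)$, and put $p_k=(1/k,-s/k)$.

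The point $(s,0)$ is a vertex of $C(p_k)$. For large $k$ it is therefore the projection of a vertex $y_k$ of $Q(p_k)$. Along a subsequence, $y_k\to\bar y\in Q(0)$ and the active set $S$ at $y_k$ is constant. The constraints in $S$ are active at $\bar y$, and their normals have full rank at $p_k$. If RCRCQ held at $(0,\bar y)$, they would have full rank at $p=0$. Then $\bar y$ would be a vertex of $Q(0)$ projecting onto $(s,0)$, contrary to the choice of $s$. Thus every lift violates RCRCQ at some point of $Q(0)$.
\end{example}

We can now state and prove the theorem.

\begin{theorem}\label{thm:main}
Let $\multifC$ be given by \eqref{eq:C}, let $(\bar p,\bar x)\in\gph\multifC$, and let $0<\gamma\le1$.
\begin{enumerate}[\rm(i)]
\item $\multifC$ has an $R$-regular extended description at $(\bar p,\bar x)$ with continuous data if and only if $x\in\liminf_{q\to p}C(q)$ for all $(p,x)\in\gph\multifC$ near $(\bar p,\bar x)$.
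\item If $\multifC$ is $\gamma$-H\"older-like at $(\bar p,\bar x)$, then it has there an $R$-regular extended description with $\frac\gamma2$-H\"older data. Conversely, an $R$-regular extended description with $\gamma$-H\"older data implies that $\multifC$ is $\gamma$-H\"older-like.
\item The descriptions in {\rm(i)} and {\rm(ii)} can be chosen with $\alpha=\sqrt d$, and with $K,N$ depending only on $n$ and $d$. Suppose in addition that $C(\bar p)$ has interior points. Then, together with $z\in\Delta_N$ and constant bounds on $x$, they define a lift which satisfies MFCQ at every point of $Q(\bar p)$, and so is $R$-regular in all the variables.
\item The exponent $\gamma/2$ in {\rm(ii)} cannot be increased, even for $d=2$, $n=3$, $\setD=[0,1]$ and sets with interior points.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose first that an $R$-regular extended description is given, with $V$ bounded. Let $p,q\in U$ and $x\in C(p)\cap V$, and choose $z\in\Delta_N$ with $G_i(p,x,z)\le0$ for all $i$. As in \cite[Proposition 3]{BR}, the bound \eqref{eq:eb} yields
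\[
\dist(x,C(q))\le\alpha\max_{i,j}\big\{\|x\|\,\|a_i(q)-a_i(p)\|+|b_{ij}(q)-b_{ij}(p)|\big\}.
\]
This proves the ``only if'' part of (i) and the second sentence of (ii).

Now assume the $\liminf$ condition of (i), or that $\multifC$ is $\gamma$-H\"older-like. After a translation and a dilation of $\R^d$, we may suppose that $\bar x=0$ and that the assumption holds for $p$ in an open neighbourhood $U$ of $\bar p$ and for $x\in\Omega$. These changes preserve the form of an extended description and, after rescaling the $G_i$, the constant $\alpha$. Shrinking $U$, we may also suppose that $C(q)$ contains a point $y_q\in\frac12\Omega$ for every $q\in U$. Put
\[
P(p)=C(p)\cap\Omega\in\mathcal P_{2n+2d}.
\]

Let $x\in\Omega$ and $x'\in C(q)$. Put $\delta=\|x-x'\|_\infty$ and $t=2\delta/(1+2\delta)$. The point $x''=(1-t)x'+ty_q$ lies in $C(q)$, and
\[
\|x''\|_\infty\le(1-t)(1+\delta)+t/2=1,\qquad\|x''-x\|_\infty\le\delta+\tfrac32t\le4\delta.
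\]
Hence $\dist_\infty(x,P(q))\le4\dist_\infty(x,C(q))$ for $x\in\Omega$. In case (ii) it follows that $p\mapsto P(p)$ is $\gamma$-H\"older for $d_H$. In case (i) it follows that this map is inner semicontinuous on $U$. It also has a closed graph and values in the compact set $\Omega$, so it is continuous for $d_H$.

Take the data $a_i(P(p))$ and $b_{ij}(P(p))$ from Proposition \ref{prop:universal}. They are continuous in case (i) and $\frac\gamma2$-H\"older in case (ii). For $x\in\Omega$ we have
\begin{equation}\label{eq:final}
\min_{z\in\Delta_N}\max_iG_i(p,x,z)=\sd_{P(p)}(x).
\end{equation}
So they form an extended description with $V=\operatorname{int}\Omega$. For every $z\in\Delta_N$,
\[
\dist(x,C(p))\le\sqrt d\,\dist_\infty(x,P(p))\le\sqrt d\,\max\{0,\ G_i(p,x,z),\ i\le K\}.
\]
This proves (i), (ii) and the first sentence of (iii).

By \eqref{eq:final}, the sets $Q(p)=\{(x,z)\in\Omega\times\Delta_N\mid G_i(p,x,z)\le0,\ i\le K\}$ define a lift. If the convex set $C(\bar p)$ has interior points, then $P(\bar p)$ has an interior point $x^0$. By \eqref{eq:final} there is $z^0\in\Delta_N$ with $G_i(\bar p,x^0,z^0)<0$ for all $i$. After a small perturbation, all coordinates of $z^0$ are positive. Then every inequality defining $Q(\bar p)$ is strict at $(x^0,z^0)$, and the only equation is $\sum_jz_j=1$. So MFCQ holds at each $(x,z)\in Q(\bar p)$, with $h=(x^0,z^0)-(x,z)$. This completes (iii).

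Assertion (iv) follows from Proposition \ref{prop:sharp} with $p$ replaced by $p^\gamma$.
\end{proof}

\section{Conclusions}

For polyhedral moving sets in $\R^d$, inner semicontinuity is equivalent to $R$-regularity of a suitable continuous extended description. The same holds for H\"older continuity if the exponent is left unspecified. Lipschitz-likeness gives exactly the exponent $1/2$. As noted in \cite{BR}, neither of MFCQ and RCRCQ implies the other for a given system. Once auxiliary variables are allowed, the two conditions behave differently. For Lipschitz-like sets with interior points MFCQ can always be achieved, while RCRCQ cannot.

Three questions remain open. Our proof uses the finite dimension of the variable $x$, whereas \cite{BR} works in Hilbert spaces. For sets without interior points, \eqref{eq:eb} controls the distance in $x$ only, and we do not know whether some lift is $R$-regular in all the variables. Finally, the numbers $K$ and $N$ produced by the induction are very large, and we do not know their least possible growth in $n$ and $d$.

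\section{Appendix}

The first lemma is a variant of the Br{\o}ndsted--Rockafellar theorem \cite{BrR}, which corresponds to the case $t=\ell(w)$.

\begin{lemma}\label{lem:BR}
Let $F:\R^d\to\R$ be convex, $\ell$ affine, $w\in\R^d$, $t\in\R$ and $\varepsilon>0$. Assume that
\[
\ell\le F+\varepsilon\ \text{ on }\R^d,\qquad\ell(w)\le t,\qquad F(w)\le t+\varepsilon.
\]
Then there is $\xi\in\R^d$ with $\|\xi\|\le\sqrt{2\varepsilon}$ such that
\[
F(x+\xi)-F(w+\xi)+\ip{x-w}{\xi}\ge\ell(x)-t\qquad\text{for all }x\in\R^d.
\]
\end{lemma}

\begin{proof}
Put $h(y)=(F-\ell)(w+y)$, $\sigma=t-\ell(w)\ge0$ and $E=\sigma+2\varepsilon$. The assumptions give $h(y)\ge h(0)-E$ for all $y$. With $y=x-w+\xi$, the required inequality reads
\begin{equation}\label{eq:BR}
h(y)\ge h(\xi)-\ip{y-\xi}{\xi}-\sigma.
\end{equation}
Let $\zeta$ minimize $h+\frac12\|\cdot\|^2$. Then $h(y)\ge h(\zeta)-\ip{y-\zeta}{\zeta}$ for all $y$. Taking $y=0$ gives $\|\zeta\|^2\le E$.

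Put $s=2\varepsilon/E\in(0,1]$ and $\xi=s\zeta$. Then $\|\xi\|\le2\varepsilon/\sqrt E\le\sqrt{2\varepsilon}$ and $(1-s)E=\sigma$. Combining the two lower bounds for $h$ and using convexity, we obtain
\[
h(y)\ge(1-s)(h(0)-E)+s\big(h(\zeta)-\ip{y-\zeta}{\zeta}\big)\ge h(\xi)-\sigma-\ip{y-\zeta}{\xi}.
\]
Since $\ip{\zeta-\xi}{\xi}\ge0$, this implies \eqref{eq:BR}.
\end{proof}

Part (c) of the next lemma uses Balas' formulation of the convex hull of a union of polytopes \cite{Bal}.

\begin{lemma}\label{lem:closure}
Let $(F^1_t),\dots,(F^J_t)$ be admissible families indexed by $T$. Let $\xi_t\in\R^d$ and $\kappa_t\in\R$ be bounded and $\frac12$-H\"older in $t$. Then the following families are admissible:
\[
{\rm(a)}\ \max_{j\le J}F_t^j,\qquad{\rm(b)}\ F_t^1(\cdot+\xi_t)+\ip{\cdot}{\xi_t}+\kappa_t,\qquad{\rm(c)}\ \hull_{j\le J}F_t^j.
\]
\end{lemma}

\begin{proof}
Write $F_t^j(x)=\min_{z\in Z_j}\max_iA_{ji}^t(x,z)$. For (a), take the polytope $Z_1\times\dots\times Z_J$ and all the functions $A_{ji}^t$. For (b), take the functions $A_{1i}^t(x+\xi_t,z)+\ip{x}{\xi_t}+\kappa_t$. Their coefficients are sums of products of bounded $\frac12$-H\"older functions.

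For (c), let $\tilde A_{ji}^t(y,\zeta,\mu)$ be the linear form which equals $\mu A_{ji}^t(y/\mu,\zeta/\mu)$ for $\mu>0$. The set
\[
Z=\{(y_j,\zeta_j,\mu_j)_{j\le J}\mid\mu\in\Delta_J,\ y_j\in\mu_j\Omega,\ \zeta_j\in\mu_jZ_j\}
\]
is a polytope independent of $t$. Substituting $y_j=\mu_jx_j$ in \eqref{eq:hull} gives
\[
\Big(\hull_{j\le J}F_t^j\Big)(x)=\min_Z\Big\{\sum_j\max_i\tilde A_{ji}^t(y_j,\zeta_j,\mu_j)+\Big\|x-\sum_jy_j\Big\|_\infty\Big\}.
\]
A finite sum of finite maxima of affine functions is the maximum of all the corresponding sums. Hence this formula has the form \eqref{eq:adm}.
\end{proof}

\begin{lemma}\label{lem:glue}
A finite union of representable subsets of $X_m$ is representable.
\end{lemma}

\begin{proof}
Let $T=T_1\cup\dots\cup T_k$, with each $T_j$ nonempty and representable. Extend the coefficients of the family representing $T_j$ to $\frac12$-H\"older functions on $T$. They are bounded because $T$ is bounded. We obtain admissible families $(F_\varphi^j)_{\varphi\in T}$ with $F_\varphi^j=\varphi$ on $\Omega$ for $\varphi\in T_j$.

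There is a constant $c$ such that, for all $\varphi\in T$ and $\varphi'\in T_j$,
\[
\|F_\varphi^j-\varphi\|_\Omega\le\|F_\varphi^j-F_{\varphi'}^j\|_\Omega+\|\varphi'-\varphi\|_\Omega\le c\,\|\varphi-\varphi'\|_\Omega^{1/2}.
\]
Hence $F_\varphi^j-c\dist(\varphi,T_j)^{1/2}\le\varphi$ on $\Omega$, with equality if $\varphi\in T_j$. Therefore
\[
\varphi=\max_{j\le k}\big\{F_\varphi^j-c\dist(\varphi,T_j)^{1/2}\big\}\qquad\text{on }\Omega,\ \text{ for all }\varphi\in T.
\]
The functions $\dist(\cdot,T_j)^{1/2}$ are bounded and $\frac12$-H\"older, so the right-hand side is admissible by Lemma \ref{lem:closure}.
\end{proof}

\end{document}
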